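# Near G-optimal designs by Dubiner nets on arbitrary compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, on every compact set $K\subset\mathbb R^d$, the number of points needed to cover $K$ within Dubiner distance $1/n$ equals the dimension $N$ of the polynomials of degree at most $n$ on $K$, up to a factor depending only on $d$. Every maximal separated set attains this order. Consequently, the construction of near G-optimal designs by Dubiner nets, due to Bos, Piazzon and Vianello, needs no geometric assumption. A set of $\mathcal O(m^dN)$ candidate points, taken from a single nested family, gives G-efficiency at least $1-1/m^2$ for polynomial regression of degree $n$ and for each of its linear submodels. If $K$ has positive volume and $n,m\ge2$, no candidate set of smaller order achieves this for all the submodels.

**2010 AMS subject classification:** 62K05, 41A17, 41A46, 41A63.

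**Keywords:** near G-optimal designs, polynomial regression, Dubiner distance, covering numbers, polynomial meshes, Christoffel polynomials, multiplicative algorithms, Caratheodory-Tchakaloff compression.

## 1 Introduction

This paper concerns the size of nets in the Dubiner distance, and their use as candidate sets for polynomial regression designs. We first fix the notation and review what is known.

Let $\mathbb P_n^d$ be the space of real $d$-variate polynomials of total degree at most $n$. For $Y\subset\mathbb R^d$, write $\mathbb P_n^d(Y)$ for the space of their restrictions to $Y$, $N_n(Y)$ for its dimension, and $\|\cdot\|_Y$ for the sup-norm on $Y$. Throughout, $K\subset\mathbb R^d$ is a nonempty compact set, $k,m,n$ are positive integers, and $N=N_n(K)$. Finite sets $X_n\subset K$ of polynomially growing cardinality form a *polynomial mesh* with constant $c$ if

$$\|p\|_K\le c\,\|p\|_{X_n},\qquad p\in\mathbb P_n^d, \tag{1}$$

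see [7]. This forces $\operatorname{card}(X_n)\ge N$, and the mesh is called *optimal* if $\operatorname{card}(X_n)=\mathcal O(N)$.

The *Dubiner distance* [11] on $K$ is

$$dub_K(x,y)=\sup_{\deg p\ge1,\ \|p\|_K\le1}\frac{|\arccos p(x)-\arccos p(y)|}{\deg p}. \tag{2}$$

We call a finite set $X\subset K$ a *$\delta$-net* if every point of $K$ is at Dubiner distance at most $\delta$ from a point of $X$. We call a subset of $K$ *$\delta$-separated* if its distinct points are at distance greater than $\delta$. It is known [5, 16] that a $1/k$-net $X$ satisfies

$$\|p\|_K\le\frac{\|p\|_X}{\cos(n/k)},\qquad p\in\mathbb P_n^d,\quad n\le k. \tag{3}$$

Indeed, if $p(x)=\|p\|_K=1$ and $dub_K(x,y)\le1/k$, then $\arccos p(y)\le n/k$.

The net property asks for more than (1). In (1) each polynomial must be large at some node. A net must provide, for each point of $K$, one node at which all bounded polynomials of low degree take nearly the same value as at that point.

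Bos, Piazzon and Vianello [5] used both notions to discretize the G-optimal design problem of degree $n$. On a mesh of degree $2mn$ they obtained G-efficiency $c^{-1/m}=1-\mathcal O(1/m)$ [5, Proposition 1]. On a $\pi/(4mn)$-net they obtained $\cos(\pi/(2m))=1-\mathcal O(1/m^2)$ [5, Proposition 2], and they reached the same rate on certain sets with a product structure [5, Proposition 3]. Their Proposition 2 gives no bound on the size of the net, so its usefulness depends on separate information about $dub_K$.

Such information has come from the geometry of $K$. The distance is explicit on a few classical sets [4], and it is estimated on smooth convex bodies in [16]. Dai and Prymak [9] proved Kroó's conjecture [14] that all convex bodies have optimal meshes. Their estimates, combined with Lemma 2 below, also give $1/n$-nets with $\mathcal O(n^d)$ points on these bodies. Pinasco and Venuti [17] recently obtained nets of optimal order on uniformly perfect subsets of the real line. For general compact sets, Fekete points give meshes with $\mathcal O((n\log n)^d)$ points [3, Proposition 23], but that argument does not estimate covering radii.

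We show that no geometry is needed. On every compact set,

$$N_n(K)\le\operatorname{card}(X)\le C_d\,N_n(K)$$

for every maximal $1/n$-separated set $X$, where $C_d$ is explicit and depends only on $d$ (Theorem 1). Section 3 derives the rate $1/m^2$ with $\mathcal O(m^dN)$ candidate points on every compact set (Theorem 2), and discusses its sharpness. Section 4 shows that the nets can be selected without computing $dub_K$, and that the number of multiplicative iterations can be bounded independently of $K$ and $n$.

## 2 Dubiner nets of optimal cardinality

Let $Y\subset\mathbb R^d$ be a finite nonempty set with positive weights $w=\{w_y\}$, and put $\langle f,g\rangle=\sum_{y\in Y}w_yf(y)g(y)$. The reproducing kernel of $\mathbb P_j^d(Y)$ is $K_j^w(x,y)=\sum_ip_i(x)p_i(y)$, where $\{p_i\}$ is an orthonormal basis. It satisfies

$$\sum_{y\in Y}w_yK_j^w(y,y)=N_j(Y),\qquad \sum_{y\in Y}w_yK_j^w(x,y)^2=K_j^w(x,x)>0. \tag{4}$$

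The numbers $w_yK_j^w(y,y)$ are the *leverages* of the points.

The idea is to put weights on a part of the separated set so that all leverages are equal. Separation then makes most of the normalized kernels pairwise weakly correlated, and a rank estimate shows that the common leverage cannot be small.

We need three preliminary lemmas. The first is a classical growth bound for Hilbert functions, which goes back to Macaulay [15]. We include a direct proof.

**Lemma 1** *For every nonempty $Y\subset\mathbb R^d$ and all integers $1\le a\le b$,*

$$N_b(Y)\le(b/a)^d\,N_a(Y). \tag{5}$$

**Proof.** Order the monomials by the graded lexicographic order. Call a monomial *standard* if it does not coincide on $Y$ with a linear combination of smaller monomials. The standard monomials of degree at most $j$ form a basis of $\mathbb P_j^d(Y)$. A divisor of a standard monomial is standard, since a relation on $Y$ can be multiplied by any monomial. Put

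$$S_j=\{(j-|\alpha|,\alpha):\ x^\alpha\text{ standard},\ |\alpha|\le j\}\subset\mathbb N^{d+1}.$$

If $\beta\in S_{j+1}$ and $\beta_i\ge1$ for some $0\le i\le d$, then $\beta-e_i\in S_j$. Therefore

$$(j+1)N_{j+1}(Y)=\sum_{i=0}^d\sum_{\beta\in S_{j+1}}\beta_i\le\sum_{i=0}^d\sum_{\gamma\in S_j}(\gamma_i+1)=(j+d+1)N_j(Y).$$

Hence $N_{j+1}(Y)/N_j(Y)\le1+d/(j+1)\le(1+1/j)^d$. Multiplying over $a\le j<b$ gives (5). $\square$

The second lemma converts Dubiner separation into separation of polynomial values. With other constants, the statement and its proof by Fejér averaging are in [17, Lemma 3.4].

**Lemma 2** *If $dub_K(x,y)>1/n$, there is $q\in\mathbb P_{6n}^d$ with $\|q\|_K\le1$ and $|q(x)-q(y)|\ge2/3$.*

**Proof.** Choose $p$ of degree $j\ge1$ with $\|p\|_K\le1$ such that the angles $\alpha=\arccos p(x)$ and $\beta=\arccos p(y)$ satisfy $h:=|\alpha-\beta|>j/n$. Let $L=\lceil6/h\rceil$. The numbers $\omega_l=(L-|l|)/L^2$, $|l|<L$, are positive and sum to 1, and

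$$\Phi(t):=\sum_{|l|<L}\omega_l\cos lt=\left(\frac{\sin(Lt/2)}{L\sin(t/2)}\right)^2\ge0.$$

Since $h\le\pi$ and $h\le\alpha+\beta\le2\pi-h$, we have $|\sin((\alpha\pm\beta)/2)|\ge h/\pi$. Thus $\Phi(\alpha\pm\beta)\le\pi^2/36$, and

$$\sum_{|l|<L}\omega_l(\cos l\alpha-\cos l\beta)^2=1+\frac{\Phi(2\alpha)+\Phi(2\beta)}2-\Phi(\alpha-\beta)-\Phi(\alpha+\beta)\ge1-\frac{\pi^2}{18}>\frac49.$$

So $|\cos l\alpha-\cos l\beta|>2/3$ for some $1\le l\le L-1<6/h$. Take $q=T_l\circ p$, where $T_l$ is the Chebyshev polynomial. Its degree is $lj<6n$. $\square$

The third lemma is a form of the radial isotropic position of Barthe [2] and Forster [12]. Passing to a subset on which this position exists is also a known device, cf. [10].

**Lemma 3** *Let $X\subset\mathbb R^d$ be finite and nonempty, and let $b\ge1$ be an integer. There are a nonempty $Y\subseteq X$, positive weights $w$ on $Y$, and a number $\tau\le N_b(X)/\operatorname{card}(X)$ such that*

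$$w_yK_b^w(y,y)=\tau,\qquad y\in Y. \tag{6}$$

**Proof.** Let $\tau$ be the minimum of $N_b(Y)/\operatorname{card}(Y)$ over the nonempty subsets $Y$ of $X$. Let $Y$ be a minimizer of least cardinality. If $Y$ is a single point, then $\tau=1$ and (6) is trivial. Otherwise there is $\kappa>0$ such that

$$N_b(Z)-\tau\operatorname{card}(Z)\ge\kappa,\qquad\emptyset\ne Z\subsetneq Y. \tag{7}$$

Let $\phi$ be the column vector formed by a basis of $\mathbb P_b^d(Y)$. For $t\in\mathbb R^Y$ set

$$G(t)=\sum_{y\in Y}e^{t_y}\phi(y)\phi(y)^T,\qquad F(t)=\log\det G(t)-\tau\sum_{y\in Y}t_y.$$

Because $N_b(Y)=\tau\operatorname{card}(Y)$, adding a constant to all the $t_y$ leaves $F$ unchanged. We claim that $F$ attains its minimum on $\mathbb R^Y$. It suffices to show that $F(t)\to+\infty$ when $\min_yt_y=0$ and $\max_yt_y\to\infty$.

By the Cauchy-Binet formula,

$$\det G(t)=\sum_Bc_B\exp\Big(\sum_{y\in B}t_y\Big).$$

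Here $B$ ranges over the subsets of $Y$ that are unisolvent for $\mathbb P_b^d(Y)$, and the $c_B>0$ do not depend on $t$. Put $\gamma=\min_B\log c_B$ and $Y_s=\{y\in Y:t_y>s\}$.

Scan $Y$ in order of decreasing $t_y$, and keep a point whenever $\phi(y)$ is independent of the vectors already kept. This produces a unisolvent set $B$ with $\operatorname{card}(B\cap Y_s)=N_b(Y_s)$ for every $s$. If $\min t=0$, then $Y_s$ is a nonempty proper subset of $Y$ for $0\le s<\max t$. By (7),

$$F(t)\ge\gamma+\sum_{y\in B}t_y-\tau\sum_{y\in Y}t_y=\gamma+\int_0^{\max t}\big(N_b(Y_s)-\tau\operatorname{card}(Y_s)\big)\,ds\ge\gamma+\kappa\max t.$$

This proves the claim. At a minimizer, with $w_y=e^{t_y}$,

$$0=\frac{\partial F}{\partial t_y}=w_y\,\phi(y)^TG(t)^{-1}\phi(y)-\tau=w_yK_b^w(y,y)-\tau.\qquad\square$$

Let $r=r_d$ be the least positive integer with $2^r\ge8r^d$, and put

$$C_d=4\,(228\,d\,r_d)^d. \tag{8}$$

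For instance $r_1=6$ and $r_2=10$, and in general $r_d=\mathcal O(d\log(2d))$.

The next lemma is the main step. Its last part uses the trace bound for the rank of entrywise powers of a matrix, a technique found in Alon [1]. Christoffel polynomials of different degrees were compared for the construction of meshes in [6]. Here the comparison is needed only on average, where it follows from (4) and (5).

**Lemma 4** *Let $X\subset\mathbb R^d$ be finite and nonempty. Suppose that for any two distinct $x,y\in X$ there is $q\in\mathbb P_k^d$ with*

$$\|q\|_X\le1,\qquad|q(x)-q(y)|\ge2/3. \tag{9}$$

*Then $\operatorname{card}(X)\le4r^d\,N_{38dk}(X)$.*

**Proof.** Put $a=37dk$ and $b=a+k$, and take $Y$, $w$, $\tau$ from Lemma 3. Since $b\le38dk$ and $\operatorname{card}(X)\le N_b(X)/\tau$, it is enough to prove that

$$\tau\ge\frac1{4r^d}. \tag{10}$$

Write $H=N_a(Y)$, and let $\|\cdot\|$ be the norm of $\langle\cdot,\cdot\rangle$. For $x,y\in Y$ set

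$$u_x=K_a^w(x,\cdot),\qquad v_x=K_b^w(x,\cdot)-u_x,\qquad\lambda_x=w_x\|u_x\|^2,\qquad g(x,y)=\frac{K_a^w(x,y)}{\|u_x\|\,\|u_y\|}.$$

The function $v_x$ is orthogonal to $\mathbb P_a^d(Y)$. Hence $\|u_x\|^2=K_a^w(x,x)$ and $\|v_x\|^2=K_b^w(x,x)-K_a^w(x,x)$. By (4) and (6),

$$\lambda_x\le\tau,\qquad\sum_{x\in Y}\lambda_x=H,\qquad\sum_{y\in Y}\lambda_y\,g(x,y)^2=1. \tag{11}$$

*Step 1: on a large subset the kernel grows slowly with the degree.* By (4) and Lemma 1,

$$\sum_{x\in Y}w_x\|v_x\|^2=N_b(Y)-H\le\Big(\big(1+\tfrac1{37d}\big)^d-1\Big)H\le(e^{1/37}-1)H\le\frac H{36}.$$

Let $Z=\{x\in Y:\|v_x\|^2\le\|u_x\|^2/18\}$. Then $\sum_{x\in Y\setminus Z}\lambda_x\le18H/36$, and so

$$\sigma:=\sum_{x\in Z}\lambda_x\ge H/2. \tag{12}$$

*Step 2: on this subset the correlations are small.* Let $x\ne y$ be points of $Z$, and take $q$ as in (9). Both $qu_x$ and $qu_y$ belong to $\mathbb P_b^d(Y)$, so the reproducing property gives

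$$q(x)K_a^w(x,y)=\langle qu_y,u_x+v_x\rangle,\qquad q(y)K_a^w(x,y)=\langle qu_x,u_y+v_y\rangle.$$

Subtracting, we obtain the Christoffel-Darboux type identity

$$(q(x)-q(y))\,K_a^w(x,y)=\langle qu_y,v_x\rangle-\langle qu_x,v_y\rangle.$$

Since $|q|\le1$ on $Y$, the modulus of the right-hand side is at most

$$\|u_y\|\,\|v_x\|+\|u_x\|\,\|v_y\|\le\frac2{\sqrt{18}}\,\|u_x\|\,\|u_y\|.$$

By (9) it follows that

$$g(x,y)^2\le1/2,\qquad x,y\in Z,\quad x\ne y. \tag{13}$$

*Step 3: the rank estimate.* Consider the real symmetric matrix

$$A=\Big(\sqrt{\lambda_x\lambda_y}\;g(x,y)^r\Big)_{x,y\in Z}.$$

Up to positive row and column factors, its columns are the restrictions to $Z$ of the functions $u_y^r\in\mathbb P_{ra}^d(Y)$. Lemma 1 therefore gives $\operatorname{rank}A\le N_{ra}(Y)\le r^dH$.

Moreover $\operatorname{tr}A=\sigma$, and by (11) and (13),

$$\operatorname{tr}A^2=\sum_{x,y\in Z}\lambda_x\lambda_y\,g(x,y)^{2r}\le\sum_{x\in Z}\lambda_x\Big(\lambda_x+2^{1-r}\sum_{y\in Y}\lambda_y\,g(x,y)^2\Big)\le\sigma\,(\tau+2^{1-r}).$$

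The Cauchy-Schwarz inequality for the nonzero eigenvalues reads $(\operatorname{tr}A)^2\le\operatorname{rank}A\cdot\operatorname{tr}A^2$. Hence $\sigma\le r^dH(\tau+2^{1-r})$. By (12) and the choice of $r$,

$$\frac12\le r^d\tau+2^{1-r}r^d\le r^d\tau+\frac14,$$

which is (10). $\square$

We can now determine the size of Dubiner nets.

**Theorem 1** *Let $K\subset\mathbb R^d$ be any nonempty compact set and let $n\ge1$. Every $1/n$-separated subset of $K$ has at most $C_dN_n(K)$ points, and every $1/n$-net has at least $N_n(K)$ points. In particular, every $1/n$-separated set $X_n$ that is maximal for inclusion is a $1/n$-net with*

$$N_n(K)\le\operatorname{card}(X_n)\le C_d\,N_n(K). \tag{14}$$

*Such sets exist, and can be chosen so that $X_1\subseteq X_2\subseteq\cdots$.*

**Proof.** Let $X$ be a finite nonempty $1/n$-separated set. By Lemma 2 it satisfies the hypothesis of Lemma 4 with $k=6n$. Lemmas 4 and 1 give

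$$\operatorname{card}(X)\le4r^dN_{228dn}(K)\le C_dN_n(K). \tag{15}$$

Applied to finite subsets, this bound also excludes infinite separated sets.

By (3), a polynomial of degree at most $n$ that vanishes on a $1/n$-net vanishes on $K$. So a net has at least $N_n(K)$ points.

By (15), any separated set can be enlarged to a maximal one in finitely many steps, and maximality is exactly the net property. Finally, $X_n$ is $1/(n+1)$-separated, so it can be enlarged to $X_{n+1}$. $\square$

**Remark 1** For large $n$, $N_n(K)$ is a polynomial in $n$ whose degree is the dimension of the Zariski closure of $K$. By Theorem 1, this integer is also the box dimension of the metric space $(K,dub_K)$. For example, every infinite compact subset of $\mathbb R$ has Dubiner box dimension 1, even if it is countable.

**Remark 2** We have not optimized $C_d$, but the order $\log C_d=\mathcal O(d\log(2d))$ cannot be improved. On $[-1,1]^d$ the product grid built on the points $\cos(j\pi/(3n))$, $0\le j\le3n$, is $1/n$-separated, as the coordinate functions show. Any admissible constant is therefore at least $\lim_n(3n+1)^d/\binom{n+d}d=3^d\,d!$.

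## 3 Near optimal designs by Dubiner nets

A *design* is a probability measure on $K$, and a *linear submodel* is a nonzero subspace $V\subseteq\mathbb P_n^d(K)$. Suppose that the $L^2_\mu$ inner product of a design $\mu$ is nondegenerate on $V$. The Christoffel polynomial, which is proportional to the prediction variance, is then

$$K_V^\mu(x,x)=\max\Big\{p(x)^2:\ p\in V,\ \int p^2\,d\mu=1\Big\}. \tag{16}$$

The G-efficiency of $\mu$ for $V$ is

$$\mathrm G_{\rm eff}(\mu)=\frac{\dim V}{\max_{x\in K}K_V^\mu(x,x)}\le1.$$

For the full model $V=\mathbb P_n^d(K)$ we write $K_n^\mu$.

We use the Kiefer-Wolfowitz theorem [13] in the following form. If a finite set $X$ is determining for $V$, there is a design $\nu$ on $X$ with $\max_{x\in X}K_V^\nu(x,x)=\dim V$. Such a design is called G-optimal for $V$ on $X$.

**Theorem 2** *Let $K\subset\mathbb R^d$ be any nonempty compact set, and let $\{X_k\}$ be nets as in Theorem 1. For all $n,m\ge1$ the set $X=X_{mn}$ satisfies*

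$$\operatorname{card}(X)\le C_d\,m^dN, \tag{17}$$

*and the following hold with $c_m=1/\cos^2(1/m)$.*

*(i) For every linear submodel $V\subseteq\mathbb P_n^d(K)$, including the full model, a design $\nu$ that is G-optimal for $V$ on $X$ satisfies*

$$\max_{x\in K}K_V^\nu(x,x)\le c_m\dim V. \tag{18}$$

*(ii) For every design $\xi$ on $K$ there is a design $\xi'$ on $X$ such that*

$$\int p^2\,d\xi\le c_m\int p^2\,d\xi',\qquad p\in\mathbb P_n^d. \tag{19}$$

**Proof.** The bound (17) follows from (14) and Lemma 1. By (3),

$$\|p\|_K^2\le c_m\|p\|_X^2,\qquad p\in\mathbb P_n^d, \tag{20}$$

so $X$ is determining for $V$. For any design $\mu$ that is nondegenerate on $V$, (16) and (20) give

$$\max_{x\in K}K_V^\mu(x,x)\le c_m\max_{x\in X}K_V^\mu(x,x). \tag{21}$$

Taking $\mu=\nu$ proves (i).

For (ii), Tchakaloff's theorem [18] provides a finitely supported design with the same moments as $\xi$ up to degree $2n$. By linearity it is then enough to treat the unit mass at a point $x\in K$.

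By (20) and the Hahn-Banach theorem, there are real numbers $a_y$, $y\in X$, such that

$$p(x)=\sum_{y\in X}a_y\,p(y)\quad\text{for all }p\in\mathbb P_n^d,\qquad\Lambda:=\sum_{y\in X}|a_y|\le\sqrt{c_m}.$$

Taking $p=1$ shows that $\Lambda\ge1$. Let $\xi'$ have weights $|a_y|/\Lambda$. The Cauchy-Schwarz inequality gives $p(x)^2\le\Lambda^2\int p^2\,d\xi'$. $\square$

For the design in (i) we thus have

$$\mathrm G_{\rm eff}(\nu)\ge\cos^2(1/m)\ge1-1/m^2. \tag{22}$$

Efficiency $1-\varepsilon$, $0<\varepsilon<1$, is therefore reached on every compact set with $\mathcal O(\varepsilon^{-d/2}N)$ candidate points. Proposition 1 of [5], even when applied to an optimal mesh, guarantees only $\mathcal O(\varepsilon^{-d}N)$.

The set $X_{2mn}$ is an admissible choice in [5, Proposition 2], which now comes with a cardinality bound on every $K$. The nets depend on $m$ and $n$ only through their product and can be nested, so raising the degree or the accuracy only adds points.

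Part (ii) compares information matrices in the Loewner order. The efficiency bound $\cos^2(1/m)$ hence holds for every criterion that is monotone in this order and positively homogeneous of degree one, such as the normalized D-, A- and E-criteria.

For a single fixed model there is no lower bound of the form (17), because an exactly optimal design with at most $N_{2n}(K)$ points exists by Tchakaloff's theorem. For a candidate set that serves all submodels, however, the order in (17) is sharp on sets of positive volume.

**Proposition 1** *Let $K$ have positive Lebesgue measure and lie in a Euclidean ball $B$. Let $n\ge2$ and $0<\varepsilon\le1/2$. Suppose that a finite set $X\subset K$ supports, for each one-dimensional $V\subset\mathbb P_n^d(K)$, a design with G-efficiency at least $1-\varepsilon$ for $V$. Then*

$$\operatorname{card}(X)\ge\frac{\operatorname{vol}(K)}{\operatorname{vol}(B)}\left(\frac n{12\sqrt\varepsilon}\right)^d. \tag{23}$$

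**Proof.** For $V=\operatorname{span}(p)$, the efficiency of a design on $X$ is at most $\|p\|_X^2/\|p\|_K^2$. Hence $\|p\|_X^2\ge(1-\varepsilon)\|p\|_K^2$ for all $p\in\mathbb P_n^d$.

Let $R$ be the radius of $B$, let $j=\lfloor n/2\rfloor$, and let $J=2j+1\ge\max\{n,3\}$. Fix $z\in K$. For $x\in K$ define $t\in[0,\pi/2]$ by $\sin t=|x-z|/(2R)$, and put

$$p(x)=\frac1J\sum_{l=-j}^j\cos2lt=\frac{\sin Jt}{J\sin t}.$$

Since $\cos2t=1-|x-z|^2/(2R^2)$, this is a polynomial in $x$ of degree at most $n$, with $\|p\|_K=p(z)=1$.

So some $x\in X$ satisfies $p(x)^2\ge1-\varepsilon\ge1/2$. At this point $J\sin t\le\sqrt2$, whence $Jt\le\pi/\sqrt2$. Using $\sin u\ge u/3$ on $[0,\pi/\sqrt2]$, we get

$$\varepsilon\ge1-p(x)^2=\frac2{J^2}\sum_{l,l'=-j}^j\sin^2((l-l')t)\ge\frac{2t^2}{9J^2}\cdot\frac{J^2(J^2-1)}6\ge\frac{n^2t^2}{36}.$$

Thus $|x-z|\le2Rt\le12R\sqrt\varepsilon/n$. The balls of this radius centred at the points of $X$ cover $K$, and comparing volumes gives (23). $\square$

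With $\varepsilon=1/m^2$ and $m\ge2$, the bound (23) is of order $(mn)^d$, as is (17).

## 4 Net selection and Caratheodory-Tchakaloff concentration

The supremum (2) runs over all degrees and is rarely known. To select a net, one degree suffices. Define

$$\rho_k(x,y)=\max\{q(x)-q(y):\ q\in\mathbb P_{6k}^d,\ \|q\|_K\le1\}.$$

Start from any point of $K$. As long as some $x\in K$ has $\rho_k(x,y)\ge2/3$ for every point $y$ already selected, add one such $x$.

By Lemmas 4 and 1, this procedure stops with at most $C_dN_k(K)$ points, whatever choices are made. By Lemma 2, its output is a $1/k$-net. The proof of Theorem 2 uses only these two facts, so it applies to this output as well.

If $K$ is finite, each value of $\rho_k$ is given by a linear program, and one pass through $K$ is enough. If $K$ is infinite, the programs are semi-infinite, and we make no claim about their cost.

Now let $X=\{x_1,\dots,x_M\}$ be a $1/(mn)$-net with $M\le C_dm^dN$. Following [5], we apply Titterington's iteration [19],

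$$w_i(\ell+1)=w_i(\ell)\,\frac{K_n^{w(\ell)}(x_i,x_i)}N,\qquad w_i(0)=\frac1M. \tag{24}$$

By (4), each $w(\ell)$ is a positive probability vector. We average the iterates, using the idea and the estimate of Cohen, Cousins, Lee and Yang [8], and then compress the support as in [5]. Their estimate depends only on the ratio $M/N$, which Theorem 1 bounds.

**Proposition 2** *Let $K$ be any nonempty compact set and let $X$ be as above. Put*

$$T=\lceil m^2\log(C_dm^d)\rceil,\qquad\bar w=\frac1T\sum_{\ell=0}^{T-1}w(\ell).$$

*There is a design $\hat u$ on at most $N_{2n}(K)\le2^dN$ points of $X$ that has the same moments as $\bar w$ up to degree $2n$. For the full model of degree $n$ on $K$,*

$$\mathrm G_{\rm eff}(\hat u)=\mathrm G_{\rm eff}(\bar w)\ge1-2/m^2. \tag{25}$$

**Proof.** The second identity in (4) shows that leverages are at most 1. Hence $w_i(T)\le1/N$, and (24) gives

$$\prod_{\ell=0}^{T-1}\frac{K_n^{w(\ell)}(x_i,x_i)}N=M\,w_i(T)\le\frac MN.$$

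By (16), $1/K_n^w(x_i,x_i)$ is the minimum of $\sum_sw_s\,p(x_s)^2$ over the $p\in\mathbb P_n^d$ with $p(x_i)=1$. It is therefore concave in $w$. Concavity and the inequality between arithmetic and geometric means give

$$K_n^{\bar w}(x_i,x_i)\le\Big(\prod_{\ell=0}^{T-1}K_n^{w(\ell)}(x_i,x_i)\Big)^{1/T}\le N\,(M/N)^{1/T}\le N\,e^{1/m^2}.$$

By (21),

$$\mathrm G_{\rm eff}(\bar w)\ge\cos^2(1/m)\,e^{-1/m^2}\ge(1-1/m^2)^2\ge1-2/m^2.$$

Caratheodory's theorem on conical combinations yields nonnegative weights $\hat u$ on $X$ with the same moments up to degree $2n$, of which at most $N_{2n}(X)\le N_{2n}(K)$ are nonzero. These weights sum to 1 and have the same information matrix as $\bar w$, hence the same Christoffel polynomial. Finally, $N_{2n}(K)\le2^dN$ by Lemma 1. $\square$

The iteration count $T$ depends only on $d$ and $m$, and not on the design space or the regression degree.

## 5 Summary

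On every compact subset of $\mathbb R^d$, the Dubiner covering number at radius $1/n$ is comparable to $\dim\mathbb P_n^d(K)$, with constants depending only on $d$. Any maximal separated set is a net of this size. The rate $1/m^2$ for near G-optimal designs therefore holds on every compact design space with $\mathcal O(m^dN)$ nested candidate points. For $n,m\ge2$ and sets of positive volume, this order is the best possible among candidate sets that serve all linear submodels.

The constants are large, and the explicit grids of [5] remain preferable where they are available. By (15), a $1/n$-separated set has at most $4(623\,r_d\,n)^d$ points. We do not know whether the factor $r_d=\mathcal O(d\log(2d))$ can be replaced here by an absolute constant.
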